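# Training Margin Based Classifiers without Labels and without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression, boosting and SVM each minimize the expected loss of a margin. Balasubramanian, Donmez and Lebanon showed that this risk and its minimizer can be recovered from unlabeled data and the label marginal if the classifier's score is normal within each class. We prove that it suffices for the class-conditional moment generating functions to be entire and without zeros. This covers every infinitely divisible law whose exponential moments are all finite. If zeros are excluded only from a disc of radius $k$ and the tails are of Poisson type, the minimax error from $n$ unlabeled samples has order $1/k+\log\log n/\log n$. We obtain faster rates when the class means differ, and apply the results to evaluating and training classifiers.

## 1 Introduction

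A linear classifier predicts $Y\in\{-1,+1\}$ by the sign of the score $f_\theta(X)=\sum_{j=1}^d\theta_jX_j$. Its quality is measured by the risk
$$R(\theta)=\mathbb E\,L(Y,f_\theta(X)),$$
where $L$ is usually the exponential loss, the logloss or the hinge loss:
$$L_1(y,s)=e^{-ys},\qquad L_2(y,s)=\log(1+e^{-ys}),\qquad L_3(y,s)=(1-ys)_+ .$$

The empirical version of $R$ requires labels. Balasubramanian, Donmez and Lebanon [1] showed that an iid unlabeled sample $X^{(1)},\dots,X^{(n)}$ suffices under two assumptions: the label marginal is known and not uniform, and $f_\theta(X)$ is normal given $Y$. Their main theorem says that fitting a Gaussian mixture to the scores gives a uniformly consistent estimate of $R$, and hence a consistent estimate of its minimizer.

They motivate normality by central limit theorems, but their proofs need it to hold exactly. This excludes counts and bounded features. The motivation also fails when $\theta$ or the features are sparse. Later work has either sharpened the Gaussian analysis or required other structure, such as three independent views of each example.

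In this paper we prove the same conclusions under a nonparametric assumption that contains normality as a special case. The property of the normal law that we keep is that its moment generating function has no complex zeros. We then determine the optimal rate of convergence, allowing for zeros far from the origin. The main tool is a stability version of Borel's theorem on sums of zero-free functions.

## 2 Unsupervised Risk Estimation

We retain the first assumption of [1]: $p=\mathbb P(Y=1)\in(0,1)$ is known and differs from $q=1-p$. Let $P_\pm^\theta$ be the laws of $f_\theta(X)$ given $Y=\pm1$, and let $\delta(\theta)$ be the distance between their means. For any pair of laws write $\bar Q=pQ_++qQ_-$. Put $M_Q(z)=\int e^{zs}dQ(s)$ and $\mathbb D_r=\{z\in\mathbb C:|z|<r\}$. The following notion replaces normality.

**Definition 1.** A law $Q$ is *zero-free* if all its exponential moments are finite and $M_Q$ has no zero in $\mathbb C$. Given an *envelope* $b_1,b_2,\dots$ and $k\in\{0,1,\dots,\infty\}$, the class $\mathcal F_k$ consists of the laws $Q$ such that
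$$\int e^{j|s|}dQ(s)\le b_j\ \text{ for all integers }1\le j\le k,\qquad M_Q\ne0\ \text{ on }\mathbb D_k .$$

We call $b_j=\exp(e^{Bj})$ a *Poisson envelope* and $b_j=\exp(Bj^2)$ a *Gaussian envelope*. Every Gaussian envelope lies below a Poisson one.

Let $\hat P_n^\theta$ be the empirical law of the scores, with $n>d$. Define
$$h(P,Q)=\sup_I\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,\qquad \epsilon_n=2\sqrt{\frac{(d+1)\log\frac{2en}{d+1}+\log(8n^2)}{n}},$$
where $I$ ranges over closed half-lines. The estimator fits the scores with two components whose zeros are as far away as possible.

$$\boxed{\begin{aligned}\hat k(\theta)&=\max\{k\le n:\ h(\bar Q,\hat P^\theta_n)\le\epsilon_n\text{ for some }Q_\pm\in\mathcal F_k\},\\ (\hat Q^\theta_+,\hat Q^\theta_-)&=\text{any such pair for }k=\hat k(\theta),\\ \hat R_n(\theta)&=p\int L(1,s)\,d\hat Q^\theta_+(s)+q\int L(-1,s)\,d\hat Q^\theta_-(s).\end{aligned}}$$

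If $\hat k(\theta)=0$ we take $\hat Q^\theta_\pm=\hat P_n^\theta$. We write $\hat\theta_n$ for any point of $\Theta$ that minimizes $\hat R_n$ to within $1/n$. The main properties of this construction are as follows.

1. If the laws $P^\theta_\pm$ are zero-free, then $\hat R_n\to R$ uniformly on bounded $\Theta$ and $\hat\theta_n$ is consistent (Proposition 3).
2. If $P_\pm^\theta\in\mathcal F_k$ for a Poisson envelope and $d\le n^{1-\gamma}$ with $\gamma>0$ fixed, the error is $O(1/k+\log\log n/\log n)$. This is minimax optimal, and $k$ need not be known (Propositions 6 and 7).
3. For a Gaussian envelope, separated means and $k\ge n^\gamma$, the error for $L_1$ and $L_2$ is $O(\epsilon_n)$ (Proposition 8). Up to a logarithm this is the usual bound for labeled data.
4. A Gaussian fit that respects the envelope and lies within $\epsilon_n$ of the data is an admissible output.

All our upper bounds hold, for every admissible choice of the fitted pairs, on the event
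$$\mathcal E_n=\Big\{\sup_{\theta\in\mathbb R^d}h(\bar P^\theta,\hat P_n^\theta)\le\epsilon_n\Big\},\qquad \mathbb P(\mathcal E_n)\ge1-n^{-2}.$$
The probability bound follows from the Vapnik–Chervonenkis relative deviation inequalities [5, Theorem 5.1]. For a class of sets with shatter coefficient $S$, each of $\sup(P-P_n)/\sqrt P$ and $\sup(P_n-P)/\sqrt{P_n}$ exceeds $\epsilon$ with probability at most $4S(2n)e^{-n\epsilon^2/4}$. For half-spaces, $S(2n)\le(2en/(d+1))^{d+1}$.

### 2.1 Zero-Freeness of $f_\theta(X)|Y$

By Khinchin's theorem, the limits of sums of independent, uniformly negligible terms are exactly the infinitely divisible laws. The next proposition treats these limits first and then two kinds of finite sums. In a *dependency graph*, two disjoint sets of variables are independent whenever no edge joins them.

**Proposition 1.** *Let $Q$ be the law of $S$. In each case below, the envelope constant $B$ depends only on $V$.*

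*(a) If $Q$ is infinitely divisible with all exponential moments finite, it is zero-free. If its mean, variance and jumps are at most $V$ in absolute value, then $Q\in\mathcal F_\infty$ for a Poisson envelope.*

*(b) Let $S=\sum_{i=1}^d Z_i$ with independent terms, $|Z_i-\mathbb EZ_i|\le1$, $\operatorname{Var}Z_i\le v\le1$, and $|\mathbb ES|,\operatorname{Var}S\le V$. Then $Q\in\mathcal F_k$ for a Poisson envelope and $k=\lfloor\log(1/v)\rfloor$.*

*(c) Let $S=\sum_{i=1}^dZ_i$, where the terms have a dependency graph of maximal degree less than $D$, $|Z_i-\mathbb EZ_i|\le a$, and $|\mathbb ES|,\,dDa^2\le V$. Then $Q\in\mathcal F_k$ for a Gaussian envelope and $k=\lfloor1/(4eDa)\rfloor$.*

*Proof.* (a) When all exponential moments are finite, the Lévy–Khinchin formula holds on all of $\mathbb C$ [18, Theorem 25.17]:
$$M_Q(z)=\exp\Big(\mu z+\sigma^2z^2/2+\int(e^{zx}-1-zx)\,d\nu(x)\Big).$$
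This has no zeros. Under the stated bounds, $\log M_Q(t)\le V|t|+Vt^2e^{V|t|}/2$ for real $t$.

(b) We have $|\mathbb Ee^{z(Z_i-\mathbb EZ_i)}-1|\le e^{|z|}\operatorname{Var}Z_i$. Thus no factor of $M_Q$ vanishes on $\mathbb D_k$, and $\log M_Q(t)\le V|t|+Ve^{|t|}$.

(c) Féray, Méliot and Nikeghbali [9, Theorem 34] bound the cumulants of such a sum by $|\kappa_l|\le d\,l^{l-2}(2D)^{l-1}a^l$ for $l\ge2$. Hence $\sum_{l\ge2}|\kappa_lz^l|/l!\le e^2dDa^2|z|^2$ for $|z|\le k$. On that disc $M_Q$ is the exponential of its cumulant series, which gives both claims. ∎

Part (c) has the dependence structure that [1] uses to motivate normality. Here it verifies our assumption exactly, at finite $d$.

### 2.2 Unsupervised Consistency of $\hat R_n(\theta)$ and Its Minimizer

We begin with identifiability. Borel's theorem [4] states that if $H_1,\dots,H_N$ are entire and no difference $H_i-H_j$ with $i\neq j$ is constant, then $e^{H_1},\dots,e^{H_N}$ are linearly independent.

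**Proposition 2.** *If $P_\pm$ and $Q_\pm$ are zero-free and $\bar P=\bar Q$, then $P_\pm=Q_\pm$.*

*Proof.* A zero-free law has $M=e^K$ with $K$ entire and $K(0)=0$. By Borel's theorem, distinct zero-free laws are therefore linearly independent. So each law receives the same total weight in the two mixtures. Exactly one law receives weight above $1/2$, namely that of the more frequent class. The other class law follows by subtraction. ∎

**Proposition 3.** *Let $\Theta$ be bounded and let $P_\pm^\theta$ be zero-free for every $\theta\in\Theta$. Let $L$ be continuous with $0\le L(y,s)\le Ce^{|s|}$, as are $L_1,L_2,L_3$. Put $U(x)=\sup_\Theta|f_\theta(x)|$ and use the empirical envelope*
$$b_j=1+\frac1{n\min(p,q)}\sum_{i=1}^ne^{jU(X^{(i)})}.$$
*Then with probability one*
$$\sup_\Theta|\hat R_n-R|\to0\qquad\text{and}\qquad R(\hat\theta_n)\to\inf_\Theta R.$$
*If $\Theta$ is compact and $R$ has a unique minimizer $\theta^*$ on it, then also $\hat\theta_n\to\theta^*$.*

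*Proof.* Choose a basis $\theta^1,\dots,\theta^r\in\Theta$ of the span of $\Theta$. Then $U\le C\sum_i|f_{\theta^i}|$, so $U(X)$ has all exponential moments. With probability one, $\mathcal E_n$ holds for all large $n$ and each $b_j$ tends to $1+\mathbb Ee^{jU(X)}/\min(p,q)$. Fix such an outcome. For each $k$, all the laws $P_\pm^\theta$ lie in $\mathcal F_k$ once $n$ is large. Hence $\inf_\Theta\hat k\to\infty$.

Suppose $|\hat R_n(\theta_n)-R(\theta_n)|\ge\eta>0$ along a subsequence, with $\theta_n\in\Theta$. Each exponential moment of the four laws $P_\pm^{\theta_n},\hat Q_\pm^{\theta_n}$ is eventually bounded. Along a further subsequence the laws therefore converge weakly to some $P_\pm,Q_\pm$, and their generating functions converge uniformly on compact sets.

The limiting generating functions equal $1$ at the origin, so by Hurwitz's theorem the limit laws are zero-free. The two mixtures are within $2\epsilon_n$ in $h$, so $\bar P=\bar Q$. Proposition 2 gives $P_\pm=Q_\pm$. By uniform integrability $\hat R_n(\theta_n)-R(\theta_n)\to0$, a contradiction.

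The second limit follows from
$$R(\hat\theta_n)-\inf_\Theta R\le2\sup_\Theta|\hat R_n-R|+1/n.\tag{1}$$
Finally, $R$ is continuous by dominated convergence, so on compact $\Theta$ every limit point of $\hat\theta_n$ minimizes $R$. ∎

Normal laws are zero-free, so Proposition 3 gives the conclusions of [1] under strictly weaker hypotheses. Among infinitely divisible laws, no fixed exponential moment would be enough.

**Proposition 4.** *Let $d=1$. For every $t>0$ there are two models with the same $p$ and the same law of $X$, with infinitely divisible class laws and $\mathbb Ee^{t|X|}<\infty$, such that $Y=\operatorname{sign}X$ in the first and $Y$ is independent of $X$ in the second. Their risks $R(1)$ differ for each of $L_1,L_2,L_3$.*

*Proof.* Let $E,E'$ be independent standard exponentials and let $0<\tau<1/t$. In the first model the class laws are those of $\tau pE$ and $-\tau qE'$. The generating function of $X$ is
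$$\frac p{1-\tau pz}+\frac q{1+\tau qz}=\frac1{(1-\tau pz)(1+\tau qz)}.$$
Thus $X$ has the infinitely divisible law of $\tau pE-\tau qE'$. Use this law for both classes in the second model. The risks differ because $L(\operatorname{sign}s,s)<L(-\operatorname{sign}s,s)$ for $s\ne0$. ∎

### 2.3 Stability of the Class-Conditional Laws

Rates require a version of Borel's theorem for a relation that holds only approximately, and only near the origin. The generating functions may grow doubly exponentially, so we cannot usefully continue the relation itself. We continue its normalized Wronskian, which grows only exponentially.

Let $A_j,H_j$ for $1\le j\le N$ be holomorphic on a disc, and put $a_j=H_j'$. Write $\mathrm{Wr}$ for the Wronskian. For $I\subset\{1,\dots,N\}$ define
$$w_I=e^{-\sum_{j\in I}H_j}\,\mathrm{Wr}(A_je^{H_j}:j\in I)=\det\big[(\partial+a_j)^lA_j\big]_{0\le l<|I|,\ j\in I},$$
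with $w_\emptyset=1$ and $w=w_{\{1,\dots,N\}}$. Adding the same function to every $H_j$ leaves $w_I$ unchanged.

Fix $i\ne j$, let $J$ be the set of remaining indices, and put $v_i=w_{J\cup\{i\}}$ and $v_j=w_{J\cup\{j\}}$. Jacobi's identity $\mathrm{Wr}(\mathrm{Wr}_{J\cup\{i\}},\mathrm{Wr}_{J\cup\{j\}})=\pm\mathrm{Wr}_J\mathrm{Wr}_{J\cup\{i,j\}}$ becomes
$$(a_j-a_i)v_iv_j=v_i'v_j-v_iv_j'\pm w_Jw.\tag{2}$$

**Lemma 1.** *For $N\ge2$ and $\omega\ge1$ there is $C_0=C_0(N,\omega)\ge1$ with the following property. Let $1\le\Lambda_*\le\Lambda_0$, and suppose that on $\mathbb D_1$, for all $i,j$,*
$$|A_j|\le1,\qquad|a_i-a_j|\le e^{\Lambda_0},\qquad|w|\le e^{-C_0\Lambda_0}.\tag{3}$$
*Then at least one of the following holds throughout $\mathbb D_{1/4}$.*

*(a) $|a_i-a_j|\le C_0\Lambda_*$ for all $i,j$.*

*(b) For some $\Lambda\ge\Lambda_*$ and some $I$ of size $N-1$, we have $|w_I|\le e^{-\omega\Lambda}$ and $|a_i-a_j|\le e^\Lambda$ for all $i,j$.*

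*Proof.* Assume that (b) fails. Constants in this proof depend only on $N$ and $\omega$, and $C_0$ is chosen last. Put
$$s(\Lambda)=\tfrac1{100}\big(\sqrt{\Lambda/\Lambda_0}+1/\Lambda\big).$$
Let $\Lambda\in[\Lambda_*,\Lambda_0]$, $r\in[3/4,1]$ and $s\in[s(\Lambda),1/50]$. We claim that
$$\max_{i,j}|a_i-a_j|\le e^\Lambda\text{ on }\mathbb D_r\quad\Longrightarrow\quad\max_{i,j}|a_i-a_j|\le C\Lambda/s^2\text{ on }\mathbb D_{r-5s}.\tag{4}$$

Since $1/s\le100\Lambda$, Cauchy's estimates give $|w_I|\le e^{C_1\Lambda}$ on $\mathbb D_{r-s}$ for every $I$. Fix $i\ne j$ and let $v$ be $v_i$ or $v_j$. Because (b) fails, $|v(z_0)|>e^{-\omega\Lambda}$ at some $z_0\in\mathbb D_{1/4}$. The Poisson–Jensen formula at $z_0$ shows that $v$ has at most $C\Lambda/s$ zeros in $\mathbb D_{r-2s}$.

On that disc write $v=e^{C_1\Lambda}\Pi\psi$, where $\Pi$ is the Blaschke product of these zeros. Then $\psi$ has no zeros, $|\psi|\le1$ and $|\psi(z_0)|\ge e^{-C\Lambda}$. Harnack's inequality and the gradient bound for positive harmonic functions give
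$$-\log|\psi|\le C\Lambda/s,\qquad|\psi'/\psi|\le C\Lambda/s^2\qquad\text{on }\mathbb D_{r-3s}.$$

On $|z|=t$, the Blaschke factor of a zero $\alpha$ has modulus at least $|t-|\alpha||/2$. The average of $\log(2/|t-|\alpha||)$ over $t\in(r-4s,r-3s)$ is at most $C/s$. Summing over the zeros of $v_i$ and $v_j$, we find one such $t$ with $|v_iv_j|\ge e^{-C\Lambda/s^2}$ on $|z|=t$.

Now $\Lambda/s^2\le10^4\Lambda_0$. If $C_0$ is large enough, (2) and (3) therefore give, on this circle,
$$a_j-a_i=v_i'/v_i-v_j'/v_j+\xi,\qquad|\xi|\le1.$$
Apply Cauchy's integral formula over the circle at a point $z\in\mathbb D_{r-5s}$. The term $\xi$ contributes at most $1/s$. Each $v'/v$ is the sum of $\psi'/\psi$ and at most $C\Lambda/s$ fractions $\pm1/(\zeta-\alpha)$, coming from the zeros and poles of $\Pi$. The first part contributes $\psi'(z)/\psi(z)$. A fraction contributes $0$ if $|\alpha|<t$. If $|\alpha|>t$ it contributes $\pm1/(z-\alpha)$, of modulus at most $1/s$. This proves (4).

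We now iterate. Since $\Lambda/s(\Lambda)^2\le10^4\Lambda^3$, there is $C_2$ such that the bound in (4), with $s=s(\Lambda)$, is at most $e^{\Lambda/2}$ for $\Lambda\ge C_2$. Start from $(\Lambda,r)=(\Lambda_0,1)$. While $\Lambda\ge\max(2\Lambda_*,C_2)$, replace $(\Lambda,r)$ by $(\Lambda/2,\,r-5s(\Lambda))$.

Both terms of $s(\Lambda)$ form geometric series, so the total loss of radius is at most $(4+1)/20=1/4$. The process stops with $\Lambda_*\le\Lambda\le(2+C_2)\Lambda_*$ and $r\ge3/4$. One more application of (4), with $s=1/50$, gives (a). ∎

**Lemma 2.** *For $N\ge2$ there is $c_N^*$ with the following property. If all $A_j\equiv1$, $\Lambda_0\ge1$, and (3) holds with $c_N^*$ in place of $C_0$, then some pair $i\ne j$ satisfies $|a_i-a_j|\le c_N^*$ on $\mathbb D_{4^{-N}}$.*

*Proof.* For $N=2$ we have $w=a_2-a_1$, so $c^*_2=1$ works. For $N>2$ apply Lemma 1 with $\Lambda_*=1$ and $\omega=c_{N-1}^*$. Case (a) gives the conclusion. In case (b), apply the induction hypothesis to the functions $H_j(z/4)$, $j\in I$, with $\Lambda$ in place of $\Lambda_0$. Thus $c_N^*=\max(C_0,4c_{N-1}^*)$ works. ∎

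From here on the envelope is deterministic and satisfies $b_j\le\exp(e^{Bj})$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and $B$. The Wasserstein distance $W_1$ is the $L^1$ distance between distribution functions. We need two elementary estimates.

First, let $P_\pm,Q_\pm\in\mathcal F_6$ and $h(\bar P,\bar Q)\le2\epsilon$. By Markov's inequality the distribution functions of $\bar P$ and $\bar Q$ differ at $s$ by at most $C\epsilon e^{-3|s|}$. Integration by parts gives
$$W_1(\bar P,\bar Q)+\sup_{\mathbb D_2}|M_{\bar P}-M_{\bar Q}|\le C\epsilon.\tag{5}$$

Second, fix a smooth characteristic function $\chi$ supported in $[-1/2,1/2]$. Its law has a finite first moment. Convolving $P$ and $Q$ with this law scaled by $1/r$ gives
$$W_1(P,Q)\le C/r+\|\check g\|_1,\qquad g(t)=\chi(t/r)\,\frac{M_Q(it)-M_P(it)}t,\tag{6}$$
where $\check g$ is the inverse Fourier transform. The norm $\|\check g\|_1$ is at most $C(\|g\|_1+\|g''\|_1)$. It is unchanged by dilating $g$, and it does not increase when $g$ is multiplied by a characteristic function.

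**Proposition 5.** *Let $m\ge1$ be an integer, $P_\pm,Q_\pm\in\mathcal F_m$ and $h(\bar P,\bar Q)\le2m^{-m}$. Let $\delta$ be the distance between the means of $P_+$ and $P_-$. Then for both classes $y$,*
$$W_1(P_y,Q_y)\le\frac Cm,\qquad\sup_{|z|\le1}|M_{P_y}(z)-M_{Q_y}(z)|\le\frac Cm\,e^{-c\delta m}.$$

*Proof.* Both left sides and $\delta$ are bounded by constants, so we may assume that $m$ is large. Write the generating functions of $P_+,P_-,Q_+,Q_-$ as $M_j=e^{K_j}$, $j=1,\dots,4$, with $K_j(0)=0$. The Borel–Carathéodory inequality gives $|K_j'|\le e^{Cm}$ on $\mathbb D_{m/2}$ and $|K_j|\le C$ on $\mathbb D_2$. By (5),
$$F=pM_1+qM_2-pM_3-qM_4\quad\text{satisfies}\quad|F|\le Cm^{-m}\text{ on }\mathbb D_2.\tag{7}$$

*Step 1: continuing the Wronskian.* Suppose $F=\sum_{j=1}^NA_je^{H_j}$ on $\mathbb D_{\beta m}$, where $2\le N\le4$ and $\beta\le1/2$ is a constant. Suppose also that $|A_j|\le1$ and $|H_j'|\le e^{Cm}$ on this disc, and that $|H_j|\le C$ on $\mathbb D_2$.

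Replacing one summand by $F$ does not change the Wronskian, so $|w|\le Cm^{-m}$ for $|z|\le1$. The determinant formula gives $|w|\le e^{Cm}$ for $|z|\le\varrho=\beta m/2$. For fixed $\tau\in(0,1)$ and $r=\tau\varrho$, the three circles theorem yields
$$\log\sup_{\mathbb D_r}|w|\le\frac{\log(1/\tau)}{\log\varrho}\log(Cm^{-m})+Cm\le-\frac m2\log\frac1\tau+Cm.$$

Passing to $A_j(rz)$ and $H_j(rz)$ multiplies each $a_j$ by $r$, and multiplies $w$ by at most $m^6$. Take $\Lambda_0=C'm$ with $C'$ any sufficiently large constant, and then take $\tau$ small. We obtain $r=cm$ for which the rescaled functions satisfy (3), with any prescribed constant in place of $C_0$.

*Step 2: matching one class.* Call two functions *close* if their derivatives differ by at most $C/m$ on a disc $\mathbb D_{cm}$. We show that $K_1$ is close to $K_3$, or $K_2$ is close to $K_4$.

Absorb the weights $p,q,-p,-q$ into the exponents, so that $F=\sum_{j=1}^4e^{H_j}$ with $H_j'=K_j'$. By Step 1 and Lemma 2, some $H_i$ and $H_j$ are close. If the pair is $\{1,3\}$ or $\{2,4\}$ we are done. Otherwise its weights sum to $\pm1$ or $\pm(p-q)$, and this sum is not zero.

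On a smaller disc $\mathbb D_{cm}$, the function $1+e^{H_j-H_i}$ then differs from its value at $0$ by at most half the modulus of that value. So $e^{H_i}+e^{H_j}=e^H$, where $H$ is close to $H_i$ and bounded on $\mathbb D_2$. This merges two terms into one.

Apply Step 1 and Lemma 2 to the resulting three terms. If the new close pair includes $H$, then three of the four $K_j$ are mutually close, and any three indices contain $\{1,3\}$ or $\{2,4\}$. Otherwise the two unmerged terms are close. Their weights also have a nonzero sum, so we merge them too. A last application with $N=2$ shows that all four $K_j$ are close.

By symmetry between the classes, we may assume that $u=K_3-K_1$ satisfies $|u(z)|\le C|z|/m$ on a disc $\mathbb D_{cm}$.

*Step 3: the Wasserstein bound.* For $r=cm$, the function $\phi(z)=(e^{u(z)}-1)/z$ is bounded by $C/m$ on $\mathbb D_r$. Hence $t\mapsto\chi(t)\phi(irt)$ and its first two derivatives are bounded by $C/m$. Since $M_3-M_1=z\phi M_1$, inequality (6) and the properties listed after it give $W_1(P_+,Q_+)\le C/m$. For the other class, use (5) and
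$$qW_1(P_-,Q_-)\le pW_1(P_+,Q_+)+W_1(\bar P,\bar Q).$$

*Step 4: the gain from separation.* Write
$$F=AM_1+qM_2-qM_4,\qquad A=p(1-e^u).$$
Here $A(0)=0$ and $|A|\le1$ on a disc $\mathbb D_{cm}$. Apply Step 1 to these three terms, with $C_0=C_0(3,1)$ and $\Lambda_0\ge\delta m$. Let $r$ be the resulting radius, and put
$$\Lambda_*=\delta r/(2C_0),\qquad\eta=e^{-\Lambda_*}/r.$$
If $\Lambda_*<1$, the bound on $u$ already gives $|M_1-M_3|\le C\eta$ for $|z|\le1$.

Otherwise apply Lemma 1. Its case (a) is impossible, because the rescaled functions have $|a_1(0)-a_2(0)|=r\delta>C_0\Lambda_*$. So case (b) holds. In the original variable, some pair of the three terms has normalized Wronskian at most $\eta$ on $\mathbb D_{r/4}$.

The functions $M_j^{\pm1}$ are bounded for $|z|\le1$. Thus one of the ratios
$$M_4/M_2,\qquad AM_1/M_2,\qquad AM_1/M_4$$
has derivative at most $C\eta$ there. Their values at the origin are $1,0,0$. It follows that $|M_2-M_4|\le C\eta$ or $|M_1-M_3|\le C\eta$ throughout $|z|\le1$.

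Each of these two bounds implies the other, by (7) and $m^{-m}\le C\eta$. Since $r=cm$, this is the second assertion. ∎

### 2.4 Optimal Rate of Convergence

Assume $\epsilon_n\le1$, and let $m_n$ be the largest integer with $m_n^{m_n}\le1/\epsilon_n$. If $d\le n^{1-\gamma}$ for a fixed $\gamma>0$, then $m_n\asymp\log n/\log\log n$.

**Proposition 6.** *On $\mathcal E_n$ the following holds simultaneously for all $\theta$ and $1\le k\le\infty$ such that $P^\theta_\pm\in\mathcal F_k$. With $m=\min(k,m_n)$,*
$$|\hat R_n(\theta)-R(\theta)|\le\begin{cases}C/m&\text{for }L_3\text{ and every 1-Lipschitz loss},\\ (C/m)\,e^{-c\,\delta(\theta)m}&\text{for }L_1\text{ and }L_2.\end{cases}$$

*Proof.* The true pair is admissible at level $m\le n$, so $\hat Q^\theta_\pm\in\mathcal F_m$. The true and fitted mixtures are within $2\epsilon_n\le2m^{-m}$ in $h$, so Proposition 5 applies. Its first bound handles Lipschitz losses.

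For $L_1$ the risk equals $pM_{P_+}(-1)+qM_{P_-}(1)$, and the second bound applies. For $L_2$ we use the decomposition (see [17])
$$L_2(y,s)=\log(2\cosh(s/2))-ys/2.$$
The first term is Lipschitz and does not involve $y$, so by (5) it contributes $O(m^{-m})$. The second involves only the means $M'(0)$, which the second bound controls through Cauchy's estimate. For $m<6$ the claim follows by enlarging $C$. ∎

These bounds are sharp, up to the constant factors and the constant in the exponent.

**Proposition 7.** *Let $d=1$ and take the Poisson envelope with $B\ge3$. Let $n\ge n_0(p)$, $1\le k\le\infty$, $m=\min(k,m_n)$, $\delta\in[0,1]$ and $L\in\{L_1,L_2,L_3\}$. Consider the models whose class laws lie in $\mathcal F_k$.*

*(a) For every estimator $\tilde R$ based on unlabeled data, some such model with $\delta(1)\ge\delta$ has $|\tilde R-R(1)|\ge(c/m)e^{-C\delta m}$ with probability at least $1/3$.*

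*(b) For every rule choosing $\tilde\theta\in\Theta=\{-1,1\}$ from unlabeled data, some such model has $R(\tilde\theta)-\min_\Theta R\ge c/m$ with probability at least $1/3$.*

*For $k=\infty$ the class laws may be taken infinitely divisible with jumps in $[-1,1]$.*

*Proof.* Let $J=\lceil10\log n/\log\log n\rceil$. Put $r=k$ if $k\le J$, and $r=2J$ otherwise. In both cases $r\le Cm$. For a small constant $c_1\le1$ set
$$\Delta=2\delta+c_1/m,\qquad\eta=\tfrac12e^{-\Delta r}.$$

In Model I let
$$X=x_0+\Delta\mathbf 1\{Y=1\}+G+Z.$$
Here $|x_0|\le1$, $G$ is standard normal, and $Z$ is a symmetric compound Poisson variable chosen below. The variables $Y,G,Z$ are independent. Model II is obtained by replacing the label, with probability $\eta$, by an independent draw from the label marginal.

The two models have the same law of $X$. Their mean gaps are $\Delta$ and $(1-\eta)\Delta$, both at least $\delta$. If $M_\pm$ are the class generating functions of Model I, those of Model II are $M_\pm e^{u_\pm}$, where
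$$u_+(z)=\log\big(1+\eta q(e^{-\Delta z}-1)\big),\qquad u_-(z)=\log\big(1+\eta p(e^{\Delta z}-1)\big).$$
The Taylor coefficients $u_l$ of either function satisfy
$$\sum_l|u_l|r^l\le-\log\big(1-\eta(e^{\Delta r}-1)\big)\le\log2.\tag{8}$$

For all three losses, $g(s)=L(-1,s)-L(1,s)$ is odd and satisfies $1\le g'(s)\le2e^{|s|}$ almost everywhere. Therefore
$$R_{\rm II}(1)-R_{\rm I}(1)=\tfrac\eta2\operatorname{Cov}_{\rm I}(Y,g(X))\ge pq\eta\Delta\ge(c/m)e^{-C\delta m}.\tag{9}$$

If $k\le J$, take $Z=0$. By (8) neither model has a zero in $\mathbb D_k$, and we use these two models.

If $k>J$, we replace Model II by an infinitely divisible approximation. For $u=u_\pm$, expand $u(J\operatorname{arcsinh}\zeta)=\sum_{l\ge1}\beta_l\zeta^l$. The absolute Taylor coefficients of $\operatorname{arcsinh}$ sum to $\pi/2<2$, so (8) gives $\sum|\beta_l|\le\log2$. Expanding the powers of $\sinh$ shows that
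$$\tilde u_\pm(z):=\sum_{l=1}^J\beta_l\sinh^l(z/J)=\int(e^{zx}-1)\,d\lambda_\pm(x)$$
for signed measures $\lambda_\pm$ on $[-1,1]$ of total variation at most $\log2$.

Let the Lévy measure $\nu$ of $Z$ be $|\lambda_+|+|\lambda_-|$ plus its reflection. Model III is Model I with Lévy measure $\nu+\lambda_\pm\ge0$ in class $\pm$. Its class generating functions are $M_\pm e^{\tilde u_\pm}$, and its class means equal those of Model II.

For $|t|\le J$ we have $|u_\pm(it)-\tilde u_\pm(it)|\le(|t|/J)^J$. So the class characteristic functions of Models II and III differ by at most $2(|t|/J)^Je^{-t^2/2}$. The same bound holds for $|t|>J$, because both contain the factor $e^{-t^2/2}$. By Fourier inversion the class densities $\varphi_{\rm II},\varphi_{\rm III}$ differ by at most $J^{-J/2}$. The Cauchy–Schwarz inequality and the moment bound (10) below then give
$$\int e^{|s|}|\varphi_{\rm II}-\varphi_{\rm III}|\le J^{-J/4}\int e^{|s|}(\varphi_{\rm II}+\varphi_{\rm III})^{1/2}\le CJ^{-J/4}\le Cn^{-2}.$$
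Thus the risks $R(\pm1)$ of Models II and III differ by $O(n^{-2})$, which is negligible in (9). The unlabeled samples of Models I and III are within $O(1/n)$ in total variation.

All Lévy measures used have mass at most $4$, and $|x_0|+\Delta\le4$. Every class law therefore satisfies
$$\int e^{j|s|}dQ\le2\exp\big(4j+j^2/2+4(e^j-1)\big)\le\exp(e^{3j}).\tag{10}$$
So in both cases the chosen models are admissible, and Le Cam's two-point argument proves (a).

For (b), take $\delta=0$ and put $T=R(-1)-R(1)=\mathbb E[Yg(X)]$. As in (9), $T_{\rm I}-T_{\rm II}\ge c/m$. Also
$$T_{\rm I}+T_{\rm II}=2(p-q)\,\mathbb Eg(x_0+G+Z)+O(\Delta).$$
By symmetry of $G+Z$, the expectation is at least $1$ at $x_0=1$ and at most $-1$ at $x_0=-1$. If $c_1$ is small, some $x_0$ therefore gives $T_{\rm I}=-T_{\rm II}$. The two chosen models then prefer opposite classifiers, each by at least $c/m$, and the same two-point argument applies. ∎

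Padding with zero features extends the lower bound to any $d$. For $d\le n^{1-\gamma}$, the minimax error over $\mathcal F_k$ is thus of order
$$\frac1k+\frac{\log\log n}{\log n}$$
for each of the three losses. For $k=\infty$ and mean gap at least a fixed $\delta\in(0,1]$, the minimax error for $L_1$ and $L_2$ is $n^{-\Theta(1/\log\log n)}$.

### 2.5 Multiclass Classification

With $K$ classes we fit a $K$-component mixture to each score. We consider losses that are sums of terms involving one score each, like the multiclass losses of [1]. Borel's theorem again shows that each zero-free law receives the same total weight in any two representations of a mixture.

If distinct sets of classes have distinct total probabilities, these weights determine all class laws. The proof of Proposition 3 then applies unchanged, with the smallest class probability in place of $\min(p,q)$. If the class probabilities are merely distinct, the proof applies when $\Theta$ is compact and every score has $K$ distinct class laws.

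## 3 Application 1: Estimating Risk in Transfer Learning

Suppose a classifier trained elsewhere is to be evaluated on an unlabeled sample from a new domain. Our assumptions concern only the new domain. For a single fixed $\theta$ the data are the scores themselves, so we may put $d=1$ in $\epsilon_n$.

If the features are word counts that are independent and Poisson given the class, every score is compound Poisson given the class. Proposition 6 then applies with $k=\infty$, however sparse $\theta$ is.

For bounded features with an unknown dependency graph, Proposition 1(c) supplies a Gaussian envelope. In this case a much faster rate holds.

**Proposition 8.** *Use a Gaussian envelope and fix $\gamma\in(0,1]$ and $\delta_0>0$. On $\mathcal E_n$, every $\theta$ with $P_\pm^\theta\in\mathcal F_k$, $k\ge n^\gamma$ and $\delta(\theta)\ge\delta_0$ satisfies*
$$|\hat R_n(\theta)-R(\theta)|\le C\epsilon_n\qquad\text{for }L_1\text{ and }L_2.$$
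*If both class variances are also at least $\delta_0$, the error for $L_3$ is at most $C(\epsilon_n+1/k)$. Here $C$ depends on $p,B,\gamma,\delta_0$.*

*Proof.* We may assume that $k\le n$ and that $\epsilon_n$ is small, so that $n$ and $k$ are large. The true laws $P_\pm$ and the fitted laws $Q_\pm$ all lie in $\mathcal F_k$. Carathéodory's inequality bounds the $l$th Taylor coefficient of each $K=\log M$ by $2B\min(1,k^{2-l})$.

Let $J=\lceil1/\gamma\rceil+1$. On $\mathbb D_{k/2}$, each $K$ differs from its Taylor polynomial of degree $J$ by at most $4B|z|^{J+1}/n$.

Consider the compact set of pairs $T=(T_+,T_-)$ of polynomials of degree at most $J$, with no constant term and with coefficients in $[-2B,2B]$. Put $\Phi(T)=pe^{T_+}+qe^{T_-}$. We claim that for $T,S$ in this set with $|T_+'(0)-T_-'(0)|\ge\delta_0$,
$$\|T-S\|\le C\sup_{\mathbb D_1}|\Phi(T)-\Phi(S)|.\tag{11}$$

If not, take convergent sequences of such pairs along which the ratio of the supremum to $\|T-S\|$ tends to zero. The limits have the same image under $\Phi$, so they coincide by the proof of Proposition 2. Call the common limit $T$. A subsequence of the normalized differences converges to a nonzero polynomial pair $(v_+,v_-)$ with
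$$pv_+e^{T_+}+qv_-e^{T_-}=0.$$
Then $e^{T_+-T_-}$ is rational, which is impossible because $T_+-T_-$ is not constant. This proves (11).

By (5), (11) and the remainder bound, each $u=\log M_{Q_y}-\log M_{P_y}$ satisfies
$$|u(z)/z|\le C\epsilon_n(1+|z|)^J\qquad\text{on }\mathbb D_{k/2}.$$
The claim for $L_1$ and $L_2$ follows as in Proposition 6.

For $L_3$, the last display shows that the fitted variances are at least $\delta_0/2$. The terms of degree three and higher in each $K$ total at most $4B|z|^3/k$ on $\mathbb D_{k/2}$. Hence $\operatorname{Re}K(z)\le C-c|z|^2$ when $|\operatorname{Re}z|\le1$ and $|z|\le r=ck$. In this region
$$|(M_{Q_y}(z)-M_{P_y}(z))/z|\le C\epsilon_ne^{-c|z|^2}.$$
Cauchy's estimates give a bound of the same form for the first two derivatives at $z=it$, $|t|\le r/2$. Now (6) gives $W_1(P_y,Q_y)\le C(\epsilon_n+1/k)$. ∎

For example, let the features be bounded, with a dependency graph of bounded degree in each class. Consider weights $\|\theta\|_\infty=O(d^{-1/2})$ whose class score means are bounded and separated. Then $k\asymp\sqrt d$. For $n$ at most polynomial in $d$, the error for $L_1$ and $L_2$ is $O(\sqrt{\log n/n})$ for one classifier, and $O(\sqrt{d\log n/n})$ uniformly over all of them.

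## 4 Application 2: Unsupervised Learning of Classifiers

For training, separation need not be assumed for every $\theta$. It is enough that some classifier does better than a constant score. Put $R_0=\inf_s\{pL(1,s)+qL(-1,s)\}$.

**Proposition 9.** *Let $k\ge1$, let $P_\pm^\theta\in\mathcal F_k$ for all $\theta\in\Theta$, and put $m=\min(k,m_n)$. On $\mathcal E_n$, the excess risk $R(\hat\theta_n)-\inf_\Theta R$ is at most*

*(a) $C/m$ for $L_1,L_2,L_3$;*

*(b) $(C/m)e^{-c\Gamma m}$ for $L_1,L_2$, if $\inf_\Theta R\le R_0-\Gamma$ with $\Gamma>0$;*

*(c) $C(p,B,\gamma,\Gamma)\,\epsilon_n$ in the setting of (b), if the envelope is Gaussian and $k\ge n^\gamma$.*

*Proof.* Part (a) follows from (1) and Proposition 6.

Let $\mu_\pm$ be the class means of $f_\theta(X)$, which are bounded by a constant. Jensen's inequality gives
$$R(\theta)\ge pL(1,\mu_+)+qL(-1,\mu_-)\ge R_0-C\delta(\theta).$$
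So $R(\theta)\le R_0-\Gamma/2$ implies $\delta(\theta)\ge c\Gamma$. If $\Gamma m$ exceeds a large constant, part (a) shows that this applies to $\hat\theta_n$. It also applies to the tail of any minimizing sequence for $R$.

Using Proposition 6 at these points gives (b), since $1/n\le m^{-m}$ and $\Gamma\le1$. If $\Gamma m$ is bounded, (b) follows from (a). For (c) we may assume that $\epsilon_n$ is small. Then $\Gamma m$ is large, and we use Proposition 8 at the same points. ∎

By Proposition 7(b), the rate in (a) cannot be improved for general $\Theta$.

## 5 Related Work

The closest work is [1], from which we take the problem, the known label marginal and the plug-in approach. It rests on Teicher's identifiability theorem for Gaussian mixtures [21]. Sharp rates for Gaussian mixtures have since been obtained in [11, 15, 22] and, with dimension dependence, in [6]. These results require exactly normal components.

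Known ways of dropping normality use other structure. Bordes et al. [3] and Hunter et al. [12] require the classes to be translates of one symmetric law. Lu et al. [14] use two unlabeled samples with different label marginals. Hall and Zhou [10] and Steinhardt and Liang [19] require three conditionally independent views, and the method of [19] does not cover the ordinary hinge loss. Steinhardt and Liang expected risk estimation to be possible under weaker dependence structures. Proposition 8 confirms this for delocalized classifiers and unknown sparse dependency graphs.

Proposition 2 is a direct consequence of Borel's theorem, although we have not seen that theorem used for this purpose. Exact relations among zero-free functions on a disc were studied by Bloch [2] and Cartan [7], and recently by Eremenko, Xu and Zhang [8]. The use of Wronskians and of minimum modulus estimates on a well-chosen circle comes from that literature. Section 2.3 adds the treatment of approximate relations, the matching of the classes and the gain from separation.

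Zero-free regions are an established route to central limit theorems [16]. Proposition 4 is in the spirit of Steutel's work on exponential mixtures [20]. Proposition 7 combines moment matching under Gaussian noise [11, 22] with the classical device of absorbing a signed Lévy measure into a positive one [13].

## 6 Discussion

We have shown that unsupervised risk estimation and training need only that the class generating functions have no zeros. When zeros are present, their distance from the origin determines the worst-case error that remains with unlimited unlabeled data. The rate over the full nonparametric class is slow, and Proposition 7 shows that no method avoids this. Separation and lighter tails recover nearly the labeled rate.

Several questions remain. Our guarantees are statistical, and we do not give an efficient algorithm for the fitting step. For more than two classes we prove consistency but no rate. For the hinge loss we determine the worst-case rate, but not the best rate at a fixed mean gap.
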